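# A Short Proof of the Case-Based Optimization Theorems

Claude

*Autonomous unpublished manuscript*

Gilboa and Schmeidler (1996) study a case-based decision maker who faces finitely many acts with independent random payoffs, and whose aspiration level is repeatedly averaged with the best average payoff so far. They prove that expected-utility maximizing acts have limit frequency 1 in two cases. If the initial aspiration level is high enough, this happens with arbitrarily high probability. If the level is reset to a fixed margin above the best average in an infinite set of periods of density zero, it happens almost surely. We derive both theorems from one inequality and the strong law of large numbers. The proof allows any tie-breaking rule, and it needs finite means but not finite variances. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

## 1. INTRODUCTION

In case-based decision theory, an act is judged by its record. In a repeated problem, the record is the sum of the amounts by which the act's past payoffs exceeded the current aspiration level. The decision maker picks an act with the best record, without forming beliefs or planning experiments.

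Gilboa and Schmeidler (1996), henceforth GS, showed that such a decision maker can learn to maximize expected utility when there are finitely many acts with fixed payoff distributions. The aspiration level has to be "realistic," moving toward the best average payoff observed. It also has to be "ambitious," either starting very high or being raised above that average infinitely often but with vanishing frequency. The first kind of ambition gives optimal limit frequencies with high probability, and the second gives them almost surely. This paper offers one short proof of both results.

The idea is easiest to see when payoffs are certain. Call an act's number of uses, multiplied by its shortfall from the aspiration level, its *debt*. The decision maker chooses an act with the least debt. Call an act with the best average so far a *leader*, and call the excess of the aspiration level over that average the *gap*.

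When the gap is at least some fixed margin, all shortfalls are of comparable size. The chosen act then cannot have been used many more times than any other act, so a neglected act can stay neglected through only a bounded number of such periods. When the gap is small, a leader's debt is a small fraction of elapsed time. An act that trails the leader can then be chosen only if its number of uses is also a small fraction of elapsed time. Ambition supplies many periods of the first kind, and realism makes the gap small on average.

Random payoffs change very little in this argument. We draw all payoffs in advance and fix a realization in which each act's averages converge to its mean. Everything after that is deterministic.

The closest earlier work is that of GS, who return to the subject in their book (Gilboa and Schmeidler, 2001). The model, the theorems, and the roles of realism and ambition are theirs. We compare our argument with their 1996 proofs in subsection 4.1, and we know of no shorter one in the literature. Guerdjikova (2008) shows that optimality can fail when distinct acts are similar to each other. Tamatsukuri and Takahashi (2019) analyze the same choice rule for Bernoulli payoffs, and obtain optimality when the aspiration level lies between the two highest means. Shinriki *et al.* (2026) study adjustment of the level by simulation.

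Three of our tools are familiar from work on bandits. Drawing payoffs in advance is standard (Lattimore and Szepesvári, 2020, Section 4.6). Bounding an act's number of uses at the moments when it is chosen is the method of Auer *et al.* (2002). Comparison with the empirically best act underlies the index policy of Honda and Takemura (2015).

Section 2 recalls the decision rule and the one theorem we use. Section 3 states the model and the results, and Section 4 comments on them. The Appendix contains the proofs.

## 2. BACKGROUND

2.1. *Case-Based Choice.* In the theory of Gilboa and Schmeidler (1995), memory is a collection of cases, each consisting of a problem, an act, and a result. An act's value is a sum over the cases in which it was chosen. Each term is the utility of the result, net of the aspiration level, weighted by the similarity of that problem to the present one. An untried act has value zero. Here one problem recurs, so all weights equal 1.

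2.2. *The Strong Law.* If $Y_1,Y_2,\dots$ are independent and identically distributed, with $E|Y_1|<\infty$, then $(Y_1+\dots+Y_k)/k\to EY_1$ almost surely (Durrett, 2019, Section 2.4). We use no other limit theorem and no result of GS.

## 3. MODEL AND RESULTS

The set of acts is $A=\{1,\dots,n\}$. Act $i$ has a payoff distribution $F_i$ on $\mathbb R$ with finite mean $\mu_i$. The set of optimal acts is $I=\arg\max_{i\in A}\mu_i$.

In period $t\ge1$ the decision maker has aspiration level $H_t$, chooses an act $a_t$, and receives a payoff $x_t$. Let

$$K_i(t)=\#\{s<t : a_s=i\},\qquad U_i(t)=\sum_{s<t:\ a_s=i}(x_s-H_t).$$

Choices satisfy

$$a_t\in\arg\max_{i\in A}U_i(t). \tag{1}$$

If $K_i(t)>0$, let $X_i(t)$ be the average payoff of act $i$ before period $t$. For $t\ge2$, let $M_t$ be the largest of these averages.

The adjustment rule has as parameters an initial level $H_1\in\mathbb R$, a weight $\alpha\in(0,1)$, a margin $h>0$, and a set $N_A$ of ambitious periods. For $t\ge2$,

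$$H_t=\begin{cases}M_t+h & \text{if } t\in N_A,\\ \alpha H_{t-1}+(1-\alpha)M_t & \text{if } t\notin N_A.\end{cases} \tag{2}$$

The set $N_A$ is *sparse* if $\#\{t\in N_A: t\le T\}=o(T)$.

Let $\Omega$ be the set of sequences $(H_t,a_t,x_t)_{t\ge1}$ that start at the given $H_1$ and satisfy (1) and (2), with the $\sigma$-algebra generated by the coordinates. A probability measure $P$ on $\Omega$ is *consistent* if, given $a_t=i$, the payoff $x_t$ has distribution $F_i$ and is independent of the preceding history. Ties in (1) may thus be broken in any way, including randomly and as a function of the past.

We are interested in the measurable event

$$E=\Big\{\lim_{t\to\infty}\frac1t\sum_{i\in I}K_i(t)\ \text{ exists and equals } 1\Big\}.$$

THEOREM 1. *Fix $(F_i)_{i\in A}$ with finite means, $\alpha\in(0,1)$, and $\varepsilon>0$, and let $N_A=\varnothing$. There is a number $H_0$ such that $P(E)\ge1-\varepsilon$ for every $H_1\ge H_0$ and every consistent $P$.*

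THEOREM 2. *Fix $(F_i)_{i\in A}$ with finite means, $\alpha\in(0,1)$, $H_1\in\mathbb R$, and $h>0$, and let $N_A$ be infinite and sparse. Then $P(E)=1$ for every consistent $P$.*

These are Theorems 1 and 2 of GS, without their assumption of finite variances.

## 4. DISCUSSION

4.1. Both proofs compare the values of two acts. Our Claim 1 merges two comparisons made by GS: Claim 1 in their first proof and Claim 2 in their second. The inequality in our Claim 3 is a variant of their Claim 4.2. The saving comes from three changes.

First, GS truncate the payoffs and construct an initial phase of balanced experimentation, and they give a separate exploration argument for their second theorem. We need only a bound on sample averages, which comes with their convergence. One counting argument then serves both theorems.

Second, GS compare a suboptimal act with an optimal act that is chosen infinitely often. They must show that such an act exists and that the aspiration level approaches its mean. We compare with the current leader. It does not matter whether the leader is optimal, how often it is chosen, or what the limit of $M_t$ is.

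Third, GS control the aspiration level period by period, through a succession of threshold dates and, in the second theorem, an enlarged set of exceptional periods. We control only the sum of the absolute gaps, so ambitious periods contribute a single term to one inequality.

4.2. Claims 1 and 3 do not use rule (2). On any payoff table whose averages converge to the means, they give optimal limit frequencies for every aspiration sequence such that $\sum_{t=2}^T|H_t-M_t|=o(T)$ and, for some $h>0$, $H_t-M_t\ge h$ infinitely often. This complements the variations that GS describe in their subsection 4.4.

4.3. The counting argument also shows that sparseness is necessary whenever some act $j$ is suboptimal. With $B$ as in the Appendix, inequality (4) gives $K_{a_t}(t)\le(1+2B/h)K_j(T)$ for all $t\in N_A$ with $2\le t\le T$. Since the pairs $(a_t,K_{a_t}(t))$ are distinct,

$$\#\{t\in N_A: 2\le t\le T\}\le n\big[1+(1+2B/h)K_j(T)\big].$$

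On $E$ the right side is almost surely $o(T)$. Hence $P(E)=0$ if $N_A$ is not sparse.

## APPENDIX: PROOFS

1\. *Proof of Theorem* 1. We first fix the payoffs in advance. We then prove three deterministic claims, stated for general $h$ and $N_A$ so that they also yield Theorem 2.

Both theorems are trivial if $I=A$. Assume otherwise, label the acts so that $1\in I$, and fix $c$ with

$$\max_{j\notin I}\mu_j<c<\mu_1.$$

*The payoff table.* Let $Y_{i,k}$, for $i\in A$ and $k\ge1$, be independent random variables with $Y_{i,k}\sim F_i$. Any consistent $P$ can be realized so that the $k$th use of act $i$ pays $Y_{i,k}$.

To see this, draw each $a_t$ from its conditional distribution under $P$ given the history, using a fresh independent randomizer, and pay the first unread entry in row $a_t$. Consider a given sequence of acts for periods $1,\dots,t$. Whether it occurs, and what it pays before $t$, depend only on the randomizers and on the entries it reads before $t$. The entry it reads at $t$ is independent of these and has the required distribution. By induction on $t$, the resulting process has law $P$.

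Let $\overline Y_{i,k}$ be the average of the first $k$ entries in row $i$. By the strong law, almost surely $\overline Y_{i,k}\to\mu_i$ for every $i$. Fix such a table and define the finite numbers

$$B=\sup_{i,k}|\overline Y_{i,k}|,\qquad m=\min\{l\ge1:\overline Y_{1,k}\ge c\text{ for all }k\ge l\},\qquad L=n\big\lceil(1+2B/h)m\big\rceil .$$

These do not depend on $H_1$ or on how ties are broken.

*The basic inequality.* Consider any play on this table that satisfies (1). For $t\ge2$ define the gap $g_t=H_t-M_t$. Let $D_i(t)=M_t-X_i(t)$ if act $i$ has been tried, and $D_i(t)=0$ otherwise. Then $|M_t|\le B$, $0\le D_i(t)\le2B$, and $U_i(t)=-K_i(t)[g_t+D_i(t)]$. So (1) says that

$$K_{a_t}(t)\,[g_t+D_{a_t}(t)]\ \le\ K_i(t)\,[g_t+D_i(t)]\qquad\text{for all } i\in A. \tag{3}$$

CLAIM 1. *If $g_t\ge h$ in more than $L$ periods, then act $1$ is chosen at least $m$ times.*

*Proof.* When $g_t\ge h$, dividing (3) by $g_t$ gives

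$$K_{a_t}(t)\le(1+2B/h)\,K_i(t)\qquad\text{for all } i\in A. \tag{4}$$

Suppose act 1 is chosen fewer than $m$ times. Taking $i=1$ shows that $K_{a_t}(t)<L/n$ in every such period. This leaves $L$ possible values for the pair $(a_t,K_{a_t}(t))$. No value occurs twice, because choosing an act raises its count. So there are at most $L$ such periods. ∎

Write $G_T=\sum_{t=2}^T|g_t|$.

CLAIM 2. *If (2) holds and $N_A$ is sparse (possibly empty), then $G_T=o(T)$.*

*Proof.* The average of each act that is ever tried either is eventually constant or tends to that act's mean. Hence $M_t$ converges. For $t\ge3$, rule (2) gives $g_t=h$ if $t\in N_A$, and $g_t=\alpha(g_{t-1}+M_{t-1}-M_t)$ otherwise. In both cases

$$|g_t|\le\alpha|g_{t-1}|+|M_t-M_{t-1}|+h\,\mathbf 1_{\{t\in N_A\}}.$$

Summing over $3\le t\le T$ and using $G_{T-1}\le G_T$, we get

$$(1-\alpha)G_T\le|g_2|+\sum_{t=3}^T|M_t-M_{t-1}|+h\,\#\{t\in N_A:t\le T\}.$$

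The right side is $o(T)$, since $M_t-M_{t-1}\to0$ and $N_A$ is sparse. ∎

CLAIM 3. *If act $1$ is chosen at least $m$ times and $G_T=o(T)$, then the play belongs to $E$.*

*Proof.* We show that $K_j(T)=o(T)$ for each $j\notin I$. We may assume that $j$ is chosen infinitely often, so that $X_j(t)\to\mu_j<c$. By the definition of $m$, we have $M_t\ge X_1(t)\ge c$ for all large $t$. Hence there are $\gamma>0$ and $t_0\ge2$ such that $D_j(t)\ge\gamma$ for all $t\ge t_0$.

Suppose $a_t=j$ with $t\ge t_0$. Apply (3) to a leader $i$, for which $D_i(t)=0$:

$$\gamma K_j(t)\le[K_i(t)-K_j(t)]\,g_t\le t\,|g_t|.$$

Now sum over the periods $t_0\le t<T$ in which $j$ is chosen. In these periods $K_j(t)$ runs through the integers $K_j(t_0),\dots,K_j(T)-1$. Therefore

$$\gamma\left[\binom{K_j(T)}2-\binom{K_j(t_0)}2\right]\le T\,G_T=o(T^2),$$

and so $K_j(T)=o(T)$. ∎

*Conclusion.* Let $N_A=\varnothing$. Since $h$ then plays no part in (2), we may take $h=1$. Put

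$$H^*=(2B+1)\,\alpha^{-(L+1)},$$

and suppose $H_1\ge H^*$. As $M_t\ge-B$, rule (2) gives $H_t+B\ge\alpha(H_{t-1}+B)$. So for $2\le t\le L+2$,

$$g_t\ge H_t-B\ge\alpha^{t-1}(H_1+B)-2B\ge1.$$

These are $L+1$ periods, and Claims 1–3 show that the play belongs to $E$.

Finally, $H^*$ is an almost surely finite, measurable function of the table. Its distribution depends on neither $H_1$ nor $P$. Choose $H_0$ with $\Pr(H^*\le H_0)\ge1-\varepsilon$. Then $P(E)\ge1-\varepsilon$ for every $H_1\ge H_0$ and every consistent $P$. ∎

2\. *Proof of Theorem* 2. Fix a table as above. Since $N_A$ is infinite, $g_t=h$ infinitely often, and Claim 1 applies. Since $N_A$ is sparse, Claim 2 applies. By Claim 3 the play belongs to $E$. This holds for almost every table, so $P(E)=1$. ∎
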